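\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Value of Predictions in Online Optimization\\ and Control with Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
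\maketitle

\begin{abstract}
We study online optimization with a nonlinear switching cost when the learner has forecasts of the next $w$ rounds. For strongly convex problems the gap to the offline optimum is known to decay exponentially in $w$. We show that nonlinearity destroys this decay in the worst case, and that arbitrarily small noise restores it. Our main result allows arbitrary nonconvex hitting costs on a bounded set and any smooth switching cost with memory. If each hitting cost receives an independent random quadratic perturbation, then model predictive control (MPC) has expected dynamic regret $O(\rho^wT)$ with $\rho<1$, plus a term linear in the forecast errors. Without the perturbation, the optimal competitive ratio for strongly convex hitting costs is $1+\Theta(1/w)$. In one dimension the lower bound holds for every Lipschitz map that is not affine, and the ratio of MPC need not tend to $1$ at all. Both upper bounds extend to all smooth, uniformly controllable nonlinear systems, including underactuated ones.
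\end{abstract}

\section{Introduction}

In online optimization with switching cost, a learner picks an action $y_t$ in each round and pays a hitting cost $f_t(y_t)$ together with a cost that couples $y_t$ to its last $p$ actions. When the coupling is the squared norm of a linear expression, the problem captures the control of linear systems, and good competitive algorithms are known \cite{goel2019,shi2020}. Physical systems are seldom linear. Pan, Shi, Lin and Wierman \cite{pan2022} therefore introduced the switching cost
\begin{equation}\label{e.switch}
c_t(y_{t-p},\dots,y_t)=\tfrac12\|y_t-\delta_t(y_{t-1},\dots,y_{t-p})\|^2
\end{equation}
with a nonlinear Lipschitz map $\delta_t$. They proved a constant competitive ratio under feedback delay, and closed by asking for average-case results with noisy predictions.

Behind that question is a gap in the theory of predictive control. For linear dynamics and strongly convex costs, MPC with a window of $w$ rounds has competitive ratio $1+O(\rho^w)$ \cite{lin2021}. The reason is that an optimal trajectory forgets its boundary conditions exponentially fast. For nonlinear dynamics the planning problem is nonconvex, and this property has been either assumed \cite{lin2022} or proved locally, near a solution that satisfies a uniform second-order condition \cite{shin2022}. A local statement cannot exclude the main danger: there may be two distant trajectories of nearly equal cost, with the choice between them decided far in the future.

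This leaves three questions. How much are predictions worth under nonlinear dynamics in the worst case? Are they worth more on average? And do the answers hold for general controllable systems, beyond those that can be written in the form \eqref{e.switch}?

\subsection{Contributions}

We answer all three.

\emph{On average, predictions are exponentially valuable.} Let an adversary choose the instance, and then perturb each hitting cost by an arbitrarily small random quadratic. We prove that MPC has expected dynamic regret $O(\rho^wT)$ against the global offline optimum, and that it tolerates noisy forecasts (Theorem~\ref{t.main}). The hitting costs need not be convex or smooth, and we assume no second-order or dissipativity condition. The proof shows that globally optimal trajectories forget their boundary conditions exponentially fast (Corollary~\ref{c.decay}).

\emph{In the worst case, they are not.} We give a deterministic algorithm with competitive ratio $1+O(1/w)$ for every Lipschitz $\delta_t$ (Theorem~\ref{t.upper}), and a matching lower bound for randomized algorithms. In one dimension there is a dichotomy: the decay is exponential if $\delta$ is affine and of order $1/w$ for every other $\delta$ (Theorem~\ref{t.lower}).

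\emph{Both rates hold for general nonlinear control.} They extend to all smooth, uniformly controllable systems with adversarial disturbances (Theorem~\ref{t.control}).

The main new tool is Lemma~\ref{l.bottleneck}, which says that all near-optimal trajectories pass through a common, exponentially narrow bottleneck. Its proof uses a transformation of the noise that keeps the optimal trajectory fixed, makes it more stable, and does not decrease volume.

\section{Model and Preliminaries}

An instance consists of a horizon $T$, initial points $y_{1-p},\dots,y_0\in\R^d$, hitting costs $f_t$ and switching costs $c_t$. The costs are lower semicontinuous with values in $(-\infty,\infty]$, and $\K_t=\{f_t<\infty\}$ is the action set. A trajectory $y=(y_1,\dots,y_T)$ has cost
\[
J(y)=\sum_{t=1}^T f_t(y_t)+c_t(y_{t-p},\dots,y_t).
\]
The learner knows $T$, and round $t$ has three steps.
\begin{enumerate}
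\item For $t\le s\le\min\{t+w-1,T\}$, the learner sees $c_s$ and a forecast $\hat f_{s|t}$ of $f_s$.
\item The learner picks $y_t$.
\item The learner pays $f_t(y_t)+c_t(y_{t-p},\dots,y_t)$.
\end{enumerate}
A forecast is lower semicontinuous and finite exactly on $\K_s$. Its error is $e_{s|t}=\sup_{\K_s}|\hat f_{s|t}-f_s|$, and $e_{s|t}=0$ for $s>T$. Forecasts are exact everywhere except in Theorem~\ref{t.main}. Write $\cost(\OPT)=\min J$. The dynamic regret of an algorithm is its cost minus $\cost(\OPT)$. Its competitive ratio is the supremum over instances of its expected cost divided by $\cost(\OPT)$.

In each round, \emph{MPC} computes a \emph{plan} that minimizes the forecast cost of the visible rounds, given the actions already taken. It then plays the first action of the plan. It uses no terminal cost.

Each theorem uses some of the following assumptions.

\begin{assumption}[Bounded interaction]\label{a.interaction}
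On the action sets, $c_t$ is finite. For every split of its arguments into an earlier part $a$ and a later part $b$,
\[
|c_t(a,b)+c_t(a',b')-c_t(a,b')-c_t(a',b)|\le\Lambda\|a-a'\|\,\|b-b'\|.
\]
\end{assumption}

This holds if $\nabla c_t$ is $\Lambda$-Lipschitz on the product of the convex hulls of the action sets. It also holds for \eqref{e.switch} with $p=1$ and any $\Lambda$-Lipschitz $\delta_t$, since the left side is then $|\langle b-b',\delta_t(a)-\delta_t(a')\rangle|$.

\begin{assumption}[Smoothing]\label{a.noise}
An oblivious adversary fixes the switching costs, functions $\bar f_t$ and points $o_t$. Up to an additive constant,
\[
f_t(y)=\bar f_t(y)+\alpha_t\|y-o_t\|^2+\langle\beta_t,y-o_t\rangle .
\]
The vectors $\theta_t=(\alpha_t,\beta_t)\in\R^{d+1}$ are independent. For some $\pi,\sigma>0$, the law of each $\theta_t$ is at least $\pi$ times the uniform law on some cube of side $2\sigma$.
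\end{assumption}

Gaussian and uniform noise of any positive size qualify. So does noise that is present only in a random fraction $\pi$ of the rounds.

\begin{assumption}[Quadratic growth]\label{a.growth}
Each $f_t$ is nonnegative and has a minimizer $v_t$ with $f_t(y)\ge f_t(v_t)+\frac m2\|y-v_t\|^2$.
\end{assumption}

Nonnegative $m$-strongly convex costs on closed convex action sets satisfy this. Subtracting $f_t(v_t)$ leaves regret unchanged and can only increase a competitive ratio, so in upper bounds we take $f_t(v_t)=0$. We put $v_t=y_t$ for $t\le0$.

\begin{example}[Drone tracking]\label{ex.drone}
In the example of \cite{pan2022}, $y_t$ is the vertical speed of a drone and $\delta(y)=y-C_1-C_2|y|y$ accounts for gravity and drag. Let the speed lie in a bounded interval, and let $f_t(y)=m_t(y-a_t)^2$. Suppose an adversary picks a nominal weight in $[1,2]$ and a nominal target $o_t$, and $(m_t,a_t)$ is uniform in a small square around this pair. Then Assumptions~\ref{a.interaction}--\ref{a.growth} hold, with $\theta_t=(m_t,-2m_t(a_t-o_t))$. So for quadratic costs, smoothing means that the weights and the targets are slightly random.
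\end{example}

Throughout, $C<\infty$ and $\rho\in(0,1)$ depend only on the parameters named in the statement being proved, and may change from line to line. They never depend on $T$ or $w$. For a set $I$ of rounds we write $\|y\|_I^2=\sum_{t\in I}\|y_t\|^2$.

\subsection{Related Work}

Without predictions, the convex problem is now well understood, both for norms \cite{sellke2020,christianson2026} and for squared norms \cite{goel2019,he2026}. With predictions, Lin, Liu, Wierman and Andrew \cite{lin2012} obtained a ratio of $1+O(1/w)$ for a class of convex problems, and Chen et al.\ \cite{chen2015} studied noisy forecasts. Exponential decay in $w$ was proved for strongly convex costs by Li, Qu and Li \cite{li2021}, for linear-quadratic control by Yu et al.\ \cite{yu2020}, and for linear time-varying systems by Lin et al.\ \cite{lin2021}.

The work closest to Theorem~\ref{t.main} is \cite{lin2022}. It derives regret bounds for nonlinear MPC with forecast errors from an exponential perturbation bound, which is a hypothesis in the nonlinear case. Economic MPC obtains near-optimality from turnpike or dissipativity hypotheses \cite{grune2013}. Our lower bound shows that some hypothesis is needed, and Theorem~\ref{t.main} shows that a little randomness is enough.

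The work closest to Theorem~\ref{t.upper} is that of Lin, Goel and Wierman \cite{lin2020}. They obtain $1+O(1/w)$ for nonconvex hitting costs with a randomized algorithm, when the switching cost satisfies an approximate triangle inequality. We take from them the idea of returning to the minimizers from time to time. What we add is a deterministic choice of those times and the treatment of general dynamics.

In a different field, hyperbolicity of action minimizers and exponential convergence are known for randomly forced Burgers and Hamilton--Jacobi equations on the torus \cite{ekms2000,khanin2017,iturriaga2020}. Those results concern stationary forcing and mechanical Lagrangians, and they use ergodic theory. Our instances are adversarial and not stationary, so we need a different argument. It borrows the gap estimates of smoothed analysis \cite{spielman2004,beier2006}, the volume comparison behind the Alexandrov--Bakelman--Pucci estimate \cite{caffarelli1995}, the fractional moments of Aizenman and Molchanov \cite{aizenman1993}, and Widman's hole-filling iteration \cite{widman1971}.

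\section{Competitive Algorithms}

We first state the main result, which concerns MPC on smoothed instances. We then give an algorithm for the worst case and show that its rate is tight.

\subsection{Main Result: Smoothed Instances with Noisy Predictions}

\begin{theorem}\label{t.main}
Suppose Assumptions~\ref{a.interaction} and~\ref{a.noise} hold, and each $\K_t$ is a nonempty compact set within distance $R$ of $o_t$. There are $C<\infty$ and $\rho<1$, depending only on $d,p,\Lambda,R,\pi,\sigma$, such that for every $k$ with $2p<k\le w$,
\[
\E\big[\cost(\MPC)-\cost(\OPT)\big]\le C\rho^kT+C\sum_{t=1}^T\sum_{j=0}^{k-1}\E\,e_{t+j|t}.
\]
The forecasts may depend on the instance and the noise in any way.
\end{theorem}

With exact forecasts the regret is $O(\rho^wT)$, so a window of order $\log T$ gives constant regret. With noisy forecasts, MPC attains the best choice of $k$ without being tuned, however wrong the forecasts beyond $k$ rounds are. It never uses the true $f_t$, so the bound holds under any feedback delay.

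The same proof gives a global version, in expectation, of the perturbation property discussed in the introduction.

\begin{corollary}\label{c.decay}
In the setting of Theorem~\ref{t.main}, suppose also that each $\theta_t$ has a density that is at most $\varphi_0$ and is supported in a cube of side $\sigma_0$. Let $y^*$ be the offline optimum. For $k<t\le T-k$,
\[
\E\sup_y\|y_t-y_t^*\|^2\le C\rho^k,
\]
where $y$ ranges over all trajectories of finite cost that cannot be improved by changing only $y_{t-k},\dots,y_{t+k}$. Here $C$ also depends on $\varphi_0$ and $\sigma_0$.
\end{corollary}

\begin{remark}\label{r.rate}
The rate we prove is weak for small noise: as $\sigma\to0$ it gives $(1-\rho)^{-1}\le\exp(O(\sigma^{-1}\log\sigma^{-1}))$. Some dependence on $\sigma$ is unavoidable. Noise bounded by $\sigma$ changes regret by only $O(\sigma T)$, so the lower bound of Theorem~\ref{t.lower} persists for windows up to order $1/\sigma$.
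\end{remark}

\subsection{Worst-Case Instances}

For the switching cost \eqref{e.switch}, define the \emph{residual} $r_t=\|v_t-\delta_t(v_{t-1},\dots,v_{t-p})\|^2$. It measures how far the minimizers are from following the dynamics. The \emph{state} of $y$ at time $t$ is $(y_{t-p+1},\dots,y_t)$. Algorithm~\ref{alg} returns to the state of $v$ at times when the nearby residuals are small.

\begin{algorithm}[ht]
\caption{Anchored planning}\label{alg}
\begin{algorithmic}[1]
\STATE $h\leftarrow\lfloor w/3\rfloor$, $t_0\leftarrow0$, $i\leftarrow0$
\WHILE{$t_i+w<T$}
\STATE Choose $t_{i+1}\in(t_i+h,t_i+2h]$ to minimize $\sum_{s=t_i+1}^{t_i+w}r_s/(1+|s-t_{i+1}|)^2$
\STATE In rounds $t_i+1,\dots,t_{i+1}$, follow a cheapest path that ends in the state of $v$ at time $t_{i+1}$
\STATE $i\leftarrow i+1$
\ENDWHILE
\STATE Follow a cheapest path in the remaining rounds
\end{algorithmic}
\end{algorithm}

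\begin{theorem}\label{t.upper}
Suppose Assumption~\ref{a.growth} holds and the switching cost is \eqref{e.switch} with $L$-Lipschitz maps $\delta_t$. For $w\ge12p$, Algorithm~\ref{alg} has competitive ratio at most $1+C/w$, where $C$ depends only on $m,L,p$.
\end{theorem}

\subsection{Tightness: Every Nonlinear Map Is Hard}

Let $d=p=1$, and fix $m>0$ and a Lipschitz map $\delta:\R\to\R$. Consider the switching cost $\frac12(y_t-\delta(y_{t-1})-b)^2$, where $b$ is a constant disturbance. The adversary chooses $b$, the initial point, a closed interval as action set, and nonnegative $m$-strongly convex hitting costs. Let $\mathrm{CR}_w(\delta)$ be the best competitive ratio of a randomized algorithm with window $w$.

\begin{theorem}\label{t.lower}
As $w\to\infty$,
\[
\mathrm{CR}_w(\delta)=\begin{cases}1+O(\rho^w)&\text{if $\delta$ is affine,}\\ 1+\Theta(1/w)&\text{otherwise.}\end{cases}
\]
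The lower bound uses one value of $b$, one bounded interval, and hitting costs $\frac m2(y-a_t)^2$. For $\delta(y)=Ay+\eta\,\big||y|-1\big|$ with any $A\ne0$ and $\eta>0$, it also holds with action set $\R$.
\end{theorem}

The affine case is essentially known \cite{li2021,lin2021}, and we include a short proof only to cover constraints. The next result explains why Theorem~\ref{t.upper} needs an algorithm other than MPC. M\"uller and Gr\"une \cite{muller2016} observed the same kind of failure in economic MPC with periodic optimal behavior. Here it occurs with quadratic tracking costs and nearly linear dynamics.

\begin{theorem}\label{t.mpc}
Let $\delta(y)=Ay+\eta(1-y^2)$ on the action set $[-1,1]$, with any $A<0$ and $\eta>0$. There are $b$ and $\varepsilon_0>0$ such that, for every $w$, MPC has competitive ratio at least $1+\varepsilon_0$ on hitting costs of the form $\frac m2(y-a_t)^2$.
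\end{theorem}

The bounded instances in Theorems~\ref{t.lower} and~\ref{t.mpc} satisfy every hypothesis of Theorem~\ref{t.main} except smoothing.

\section{Proofs}

We prove Theorem~\ref{t.main} first and the worst-case results afterwards. One technical lemma and the affine case of Theorem~\ref{t.lower} are left to Appendix~\ref{app.local}.

\subsection{Proof of Theorem \ref{t.main}}\label{s.main}

\paragraph{Splicing.}
A \emph{slot} is a set of $q\ge2p$ consecutive rounds. Let $y,y'$ be sequences of finite cost, let $I$ be a slot, and put $D=\|y-y'\|_I^2$. A \emph{splice in $I$ with constant $K$} is a pair of sequences $y\oplus y'$ and $y'\oplus y$ with three properties.
\begin{itemize}
\item The sequence $y\oplus y'$ agrees with $y$ through the first $p$ rounds of $I$, and with $y'$ from the last $p$ rounds of $I$ onward. The same holds for $y'\oplus y$ with the roles exchanged.
\item On $I$, both are within squared distance $KD$ of $y$ and of $y'$.
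\item Their combined cost in the rounds of $I$ exceeds that of $y$ and $y'$ by at most $KD$.
\end{itemize}
In every round outside $I$ the combined cost is unchanged. Splices in disjoint slots can be made together, and their extra costs add.

Under Assumption~\ref{a.interaction}, take $q=2p$ and exchange the two sequences at the middle of the slot. Only $p$ switching costs straddle the cut, and each adds at most $\Lambda D/2$. So splices exist with $K=\max\{1,p\Lambda/2\}$.

\paragraph{The regret of one round.}
Let $V_t$ be the minimum of $J$ over trajectories that agree with MPC through round $t$, and let $g_t=V_t-V_{t-1}$. The regret of MPC is $\sum_tg_t$. Fix $t$. Let $y'$ be the plan made in round $t$, and let $y''$ attain $V_{t-1}$. Put $\eta=2\sum_{j<k}e_{t+j|t}$. No change confined to rounds $t,\dots,t+k-1$ lowers the true cost of the plan by more than $\eta$.

Splice $y'$ and $y''$ in a slot $I\subset[t+1,t+k-1]$. The trajectory $y'\oplus y''$ agrees with MPC through round $t$, so it costs at least $V_t$. The plan $y''\oplus y'$ costs at least as much as $y'$, less $\eta$. Hence
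\begin{equation}\label{e.oneround}
g_t\le\eta+K\|y'-y''\|_I^2 .
\end{equation}
It is therefore enough to find one slot in which $y'$ and $y''$ are close. Both depend on the noise in a complicated way, so we compare each with the offline optimum.

\paragraph{The bottleneck lemma.}
Let $z$ be the lexicographically smallest minimizer of $J$, and let $E(y)=J(y)-J(z)\ge0$. Divide an interval $U$ of rounds into consecutive slots $I_1,I_2,\dots$, ignoring any remainder. Call a sequence $y$ an \emph{$\eta$-rival on $U$} if, for all $i<j$, there is a trajectory $\tilde y$ that equals $z$ before $I_i$ and after $I_j$, equals $y$ strictly between these slots, and satisfies
\begin{equation}\label{e.rival}
\|\tilde y-z\|_{I_i\cup I_j}^2\le K\|y-z\|_{I_i\cup I_j}^2,\qquad
E(\tilde y)\le K\|y-z\|_{I_i\cup I_j}^2+\eta .
\end{equation}
If no change inside $U$ improves $y$ by more than $\eta$, then $y$ is an $\eta$-rival. To see this, splice $y$ and $z$ in $I_i$ and in $I_j$. One resulting sequence is $\tilde y$, and the other is a change of $y$ inside $U$.

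\begin{lemma}\label{l.bottleneck}
Suppose Assumption~\ref{a.noise} holds. Suppose that, for all noise values in the supports, the minimizers of $J$ form a nonempty compact set and satisfy $\|z_t-o_t\|\le R$. Let $U$ be a fixed interval containing a slot. With probability at least $1-C\rho^{|U|}$, the following holds for every $\eta\ge0$ and every two $\eta$-rivals $y',y''$ on $U$:
\[
\min_jD_j\le\eta+C\rho^{|U|}\max_jD_j,\qquad\text{where } D_j=\|y'-z\|_{I_j}^2+\|y''-z\|_{I_j}^2 .
\]
The constants depend only on $d,q,K,R,\pi,\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t.main}]
If $t+k-1\ge T$, then $g_t\le\eta$. Otherwise $y'$ and $y''$ are $\eta$-rivals on $U=[t+1,t+k-1]$, and $D_j\le8qR^2$ for all $j$. By \eqref{e.oneround}, $g_t\le\eta+2K\min_jD_j$. Lemma~\ref{l.bottleneck} now gives $\E g_t\le C\,\E\eta+C\rho^k$. Sum over $t$.
\end{proof}

\paragraph{Shifting the noise.}
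Suppose the noise in some set of \emph{active} rounds has a joint density $\varphi$ on a product of cubes, and all other noise is fixed. Write $\theta$ for the active noise, and drop the additive constants in Assumption~\ref{a.noise}. Then $\min J$ is a concave function of $\theta$, and each minimizer gives a supergradient. So for almost every $\theta$, all minimizers agree on the active rounds. We consider only such $\theta$.

For a set $I$ of active rounds and $a\ge0$, define the \emph{shift} $\Sh_{I,a}$ by
\[
\alpha_t\mapsto\alpha_t+a,\qquad\beta_t\mapsto\beta_t-2a(z_t-o_t)\qquad(t\in I).
\]
It moves each coordinate by at most $(1+2R)a$. We use it only when the result stays in the cubes.

\begin{lemma}\label{l.shift}
The shift $\Sh=\Sh_{I,a}$ leaves $z$ unchanged and replaces $E(y)$ by $E(y)+a\|y-z\|_I^2$. For every Borel set $B$ in its domain, $\PP(\Sh B)\ge\int_B\varphi(\Sh\theta)\,d\theta$.
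\end{lemma}

\begin{proof}
The shift adds $a\|y-z\|_I^2$ and a constant to $J$. All minimizers agree with $z$ on $I$, so the set of minimizers is unchanged.

Let $\theta,\theta'$ differ only in $\beta_I=(\beta_t)_{t\in I}$, and let $z,z'$ be their minimizers. Adding the two optimality inequalities gives $\langle\beta_I-\beta_I',z_I-z_I'\rangle\le0$. Therefore
\[
\|(\beta_I-2az_I)-(\beta_I'-2az_I')\|\ge\|\beta_I-\beta_I'\|.
\]
So $\Sh$ is injective, and it has a $1$-Lipschitz inverse on each slice where only $\beta_I$ varies. It acts on the other coordinates by a fixed translation. By Fubini's theorem, $\Sh$ does not decrease the volume of any Borel set. Apply this to $B\cap\{\varphi\circ\Sh>u\}$ and integrate over $u>0$.
\end{proof}

Here $z$ is a Borel function of $\theta$, so $\Sh B$ is Borel. To apply the lemma to a measurable event, we pass to a Borel subset of the same probability.

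For a set $I$ of rounds inside an interval $Q$, define the \emph{stiffness}
\[
\kappa(I,Q)=\inf\big\{E(y)/\|y-z\|_I^2\ :\ y=z\text{ outside }Q,\ \|y-z\|_I>0\big\}\in[0,\infty].
\]
By Lemma~\ref{l.shift}, $\Sh_{I,a}$ increases $\kappa(I,Q)$ by exactly $a$, and a shift in rounds outside $Q$ leaves it unchanged.

We can now outline the proof of Lemma~\ref{l.bottleneck}. With small but fixed probability, a long stretch of rounds is so stiff that any rival is much closer to $z$ at its center than at its ends. Between two such stretches a rival may move away from $z$ again. That loss is controlled by the stiffness of a bounded number of rounds, however long the gap is, and so the gain wins.

\begin{proof}[Proof of Lemma~\ref{l.bottleneck}]
\emph{Step 0: cells and constants.} By changing $\bar f_t$, assume the cubes in Assumption~\ref{a.noise} are $[-\sigma,\sigma]^{d+1}$. Call round $t$ \emph{tame} if $\theta_t\in[-\sigma/2,\sigma/2]^{d+1}$. For an integer $n\ge1$, put
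\begin{gather*}
\epsilon=\frac{\sigma}{2(1+2R)},\qquad K_1=K+1+2\sigma K,\qquad
\Gamma=\frac\epsilon{K_1}\Big(1+\frac\epsilon{K_1}\Big)^{n-1},\qquad\gamma=2^{-(2n-1)q(d+1)},\\
\tau=\frac{\sigma}{2\log(256q(d+1)/\gamma)},\qquad a_0=\frac{\tau}{4q(d+1)(1+2R)},\qquad\chi=\frac{\mathrm e}{a_0}.
\end{gather*}
The quantity $\Gamma$ grows exponentially in $n$, while $\chi$ grows linearly. Fix $n$ so that
\begin{equation}\label{e.choice}
\Gamma\ge2^{23}K_1\chi .
\end{equation}

Group the slots of $U$ into disjoint \emph{cells} of $2n+1$ consecutive slots. The first and last slots of a cell are its \emph{ends}, the others form its \emph{interior}, and the middle slot is its \emph{center}. Give each interior round the uniform law on the cube as its reference law. Give each end round the law on the cube with density proportional to $\exp(-\|\theta_t\|_1/\tau)$.

Both reference laws have bounded density. So we may generate each $\theta_t$ by drawing it from its reference law with a fixed positive probability, and from some other law otherwise. Call a cell \emph{active} if all its rounds use their reference laws. Except with probability $C\rho^{|U|}$, the number $N$ of active cells is at least $|U|/C$. Condition on the set of active cells and on all noise outside them. By increasing $C$ in the statement, we may assume $M:=\lfloor\gamma N/32\rfloor\ge2$.

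\smallskip
\emph{Step 1: many cells are stiff.} Call an active cell \emph{stiff} if every $y$ that equals $z$ outside the cell satisfies
\begin{equation}\label{e.stiff}
E(y)+\sum_{t\in\text{ends}}(\sigma-\alpha_t)\|y_t-z_t\|^2\ge\epsilon\|y-z\|_{\text{interior}}^2 .
\end{equation}
By Lemma~\ref{l.shift}, this property is unaffected by shifts in other cells. It is also unaffected by shifts in the cell's own ends, because the changes in the two terms on the left cancel. A shift by $\epsilon$ on the whole interior makes the cell stiff.

Let $X_i=1$ if the $i$th active cell is stiff. Let $X_i=-1$ if it is not stiff and all its interior rounds are tame, and let $X_i=0$ otherwise. The shift by $\epsilon$ on its interior maps $\{X_i=-1\}$ into $\{X_i=1\}$. It preserves the density and every other $X_j$. Lemma~\ref{l.shift} thus gives $\E[X_i\mid X_1,\dots,X_{i-1}]\ge0$, and so $\E\prod_i(1-X_i/2)\le1$.

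The interiors are tame independently, each with probability $\gamma$. Except with probability $\mathrm e^{-\gamma N/8}$, at least $\gamma N/2$ of the $X_i$ are therefore nonzero. If at most $\gamma N/8$ of these equal $1$, the product is at least $(27/16)^{\gamma N/8}$. By Markov's inequality, there are at least $4M$ stiff cells except with probability $C\rho^N$. Let $\mathcal L$ be the list of the first $4M$ stiff cells. Shifts in end rounds do not change $\mathcal L$.

A cell has an end round that is not tame with probability at most $2q(d+1)\mathrm e^{-\sigma/(2\tau)}=\gamma/128$, independently of other cells. Since $2M\ge\gamma N/32$, there are at most $2M$ such cells except with probability $C\rho^N$. In that case $\mathcal L$ contains $2M$ cells with tame ends.

\smallskip
\emph{Step 2: the ends are not too soft.} Fix a possible value $\ell$ of $\mathcal L$ and a choice of $2M$ cells from $\ell$. Label them $-M,\dots,-1,1,\dots,M$ from left to right. For $1\le i<M$, let $B_i$ be the union of the ends of cells $-i$ and $i$. Let $Q_i$ be the interval from the center of cell $-(i+1)$ to the center of cell $i+1$, inclusive. Put $\kappa_i=\kappa(B_i,Q_i)$, and let $\mathcal T_i$ be the event that all rounds of $B_i$ are tame.

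Let $\mathcal A$ be an event that is invariant under shifts on $B_i$. We claim that
\begin{equation}\label{e.gap}
\PP(\mathcal A\cap\mathcal T_i\cap\{\kappa_i<a\})\le\chi a\,\PP(\mathcal A)\qquad\text{for all }a>0 .
\end{equation}
Apply $\Sh_{B_i,ra}$ to the event on the left, for $r=0,\dots,\lfloor a_0/a\rfloor$. By tameness these shifts stay in the cubes. They move $\theta$ by at most $\tau$ in the $\ell_1$ norm, so they reduce the density by a factor of at most $\mathrm e$. The images lie in $\mathcal A$. They are disjoint, because $\kappa_i\in[ra,(r+1)a)$ on the $r$th image. There are at least $a_0/a$ images, so Lemma~\ref{l.shift} gives \eqref{e.gap}.

Since $\int_0^\infty\min\{1,\chi u^{-2}\}\,du=2\sqrt\chi$, it follows that
\begin{equation}\label{e.moment}
\E\big[W\,\one_{\mathcal T_i}\kappa_i^{-1/2}\big]\le2\sqrt\chi\;\E W
\end{equation}
for every $W\ge0$ that is invariant under shifts on $B_i$. The variable $\one_{\{\mathcal L=\ell\}}$ is invariant. So is $\one_{\mathcal T_j}\kappa_j^{-1/2}$ for $j\le i-2$, because $Q_j$ is disjoint from $B_i$. We may therefore apply \eqref{e.moment} to the odd indices in decreasing order, and separately to the even indices. Combining the two bounds by Cauchy--Schwarz gives
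\[
\E\Big[\one_{\{\mathcal L=\ell\}}\prod_{i<M}\one_{\mathcal T_i}\kappa_i^{-1/4}\Big]\le(4\chi)^{(M-1)/4}\,\PP(\mathcal L=\ell).
\]
By Markov's inequality, the probability that $\mathcal L=\ell$, that every $\mathcal T_i$ holds, and that
\begin{equation}\label{e.product}
\prod_{i<M}\kappa_i^{-1}\le(2^{22}\chi)^{M-1}
\end{equation}
fails is at most $2^{-5(M-1)}\PP(\mathcal L=\ell)$. Summing over the at most $2^{4M}$ choices of cells and then over $\ell$ gives at most $2^{5-M}$.

Thus, except with probability $C\rho^{|U|}$, there are $2M$ stiff cells for which every $\kappa_i$ is positive and \eqref{e.product} holds. This event does not refer to any rival. The rest of the proof is deterministic.

\smallskip
\emph{Step 3: rivals contract.} Let $y',y''$ be $\eta$-rivals. We may assume $D_j\ge\eta$ for all $j$, since otherwise there is nothing to prove.

Take a stiff cell with center $I_c$, and let $S_r=\sum_{|j-c|\le r}D_j$. For $1\le r\le n$, insert into \eqref{e.stiff} the trajectory $\tilde y$ that \eqref{e.rival} provides for the slots $I_{c-r}$ and $I_{c+r}$. Adding the inequalities for the two rivals gives
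\[
\epsilon S_{r-1}\le(K+2\sigma K)(D_{c-r}+D_{c+r})+2\eta\le K_1(S_r-S_{r-1}).
\]
By induction on $r$, we get $D_{c-n}+D_{c+n}\ge\Gamma D_c$.

Let $\mu_i$ be the sum of $D_j$ over the centers of cells $-i$ and $i$, and let $D(B_i)$ be the sum over their four ends. We have just shown that $\Gamma\mu_i\le D(B_i)$. Now use \eqref{e.rival} for the centers of cells $-(i+1)$ and $i+1$. The resulting trajectories equal $z$ outside $Q_i$ and equal the rivals on $B_i$. Hence
\[
\kappa_iD(B_i)\le K\mu_{i+1}+2\eta\le K_1\mu_{i+1}.
\]
By \eqref{e.choice} and \eqref{e.product},
\[
\mu_1\le\mu_M\prod_{i<M}\frac{K_1}{\Gamma\kappa_i}\le2^{1-M}\mu_M .
\]
Since $M\ge|U|/C$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.decay}]
The optimum is almost surely unique, so $y^*=z$. We may assume $k\ge q$. Apply Lemma~\ref{l.bottleneck} with $\eta=0$ on $[t-k,t-1]$ and on $[t+1,t+k]$. Except with probability $C\rho^k$, every $y$ in the supremum is within squared distance $C\rho^k$ of $z$ in some slot on each side of $t$. Splicing in these two slots gives $\kappa\|y_t-z_t\|^2\le C\rho^k$, where $\kappa=\kappa(\{t\},[1,T])$.

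Next we show that $\PP(\kappa<a)\le C\sqrt a$. Fix the noise in all other rounds. At the price of a constant factor, take $\theta_t$ uniform on its cube. It lies within $(1+2R)\sqrt a$ of the boundary with probability at most $C\sqrt a$. The rest of the event $\{\kappa<a\}$ has at least $a^{-1/2}$ disjoint images under the shifts $\Sh_{\{t\},ra}$, so its probability is at most $\sqrt a$.

Take $a=\rho^{k/2}$, and use $\|y_t-z_t\|\le2R$ on the exceptional events.
\end{proof}

\subsection{Proof of Theorem \ref{t.upper}}\label{s.upper}

Put $\dev_t(y)=\|y-v\|_{(t-p,t]}^2$ and $H_t(y)=\sum_{t-p<s\le t}f_s(y_s)$. We isolate two properties, so that the proof can be reused in Section~\ref{s.control}.
\begin{enumerate}
\item[(P1)] $\sum_tr_t\le C\cost(\OPT)$.
\item[(P2)] Let $t\ge s+q$, and let each of $y,y'$ be either $v$ or a sequence of finite cost. The state of $y$ at time $s$ can be joined to the state of $y'$ at time $t$ by a path whose cost on $(s,t]$ is at most
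\[
H_t(y')+C\Big(\dev_s(y)+\dev_t(y')+\sum_{s<i\le t}r_i\Big).
\]
\end{enumerate}
Both hold for \eqref{e.switch} with $q=2p$. Indeed, along any sequence $y$,
\[
\big|\sqrt{2c_t}-\sqrt{r_t}\,\big|\le\|y_t-v_t\|+L\sqrt{\dev_{t-1}(y)} .
\]
With Assumption~\ref{a.growth} this gives (P1). It gives (P2) for the path that follows $v$ on $(s,t-p]$.

The next lemma says that an optimal path strays from the minimizers only near large residuals.

\begin{lemma}\label{l.local}
Suppose Assumption~\ref{a.growth} and (P2) hold, and the switching costs are nonnegative. There is $\lambda\in(0,1)$, depending only on $m$, $q$ and the constant in (P2), with the following property. If $b\ge a+q$ and $y$ minimizes the cost of rounds $(a,b]$ given its state at time $a$, then for $a\le t\le b$,
\[
\dev_t(y)\le C\lambda^{t-a}\dev_a(y)+C\sum_{a<s\le b}\lambda^{|s-t|}r_s .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t.upper}]
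The algorithm produces a cheapest trajectory that passes through the state of $v$ at every time $t_i$. These times are more than $h\ge2q$ apart, and $t_i+q<T$ for $i\ge1$.

Let $z$ be optimal. For each $i\ge1$, use (P2) twice to replace $z$ on $(t_i-q,t_i+q]$ by a path through the state of $v$ at time $t_i$. We have $H_{t_i}(v)=0$, and $z$ already pays $H_{t_i+q}(z)$. Lemma~\ref{l.local} with $a=0$ therefore bounds the regret by
\[
C\sum_{i\ge1}\sum_{s}\lambda^{|s-t_i|}r_s .
\]

Let $W_i=(t_{i-1},t_{i-1}+w]$. We have $\lambda^j\le C(1+j)^{-2}$, and $t_i$ is at least as good as the average of its $h$ candidates. So the terms with $s\in W_i$ add up to at most $(C/h)\sum_{s\in W_i}r_s$. Each $s$ lies in at most five of the $W_i$. If $s\notin W_i$ then $|s-t_i|\ge h$, so such terms give $r_s$ a total weight of at most $2\lambda^h/(1-\lambda)$. The regret is thus at most $(C/w)\sum_sr_s$, and (P1) completes the proof.
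\end{proof}

\subsection{Proof of Theorem \ref{t.lower}}

Theorem~\ref{t.upper} gives the upper bound $1+O(1/w)$, and the affine case is in Appendix~\ref{app.local}. For the lower bound we show that any curvature lets the adversary build two competing tracks. In this subsection and the next, constants may depend on $\delta$ and $m$.

\paragraph{A normal form.}
Substituting $y=y^0+s\tilde y$ with $s\ne0$ preserves the form of the problem and multiplies all costs by $s^2$. If $\delta$ is not affine, then, after a reflection if necessary, it lies strictly above one of its chords at some interior point. Raise, tilt and bend this chord slightly. This gives a strictly concave parabola $P$, strictly monotone over the chord, that is above $\delta$ at both endpoints and below it at the interior point.

Let $\K$ be the closure of the component of $\{\delta>P\}$ that contains this point, and rescale so that $\K=[-1,1]$. After absorbing a constant into $b$, we have
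\begin{equation}\label{e.normal}
\delta(y)=Ay+\psi(y),\qquad A\ne0,\qquad\psi(\pm1)=0,\qquad\psi(y)\ge\eta\,\big||y|-1\big|\ \text{ on }\K,
\end{equation}
for some $\eta>0$. The last example in the theorem satisfies \eqref{e.normal} with $\K=\R$. Let $L$ be the Lipschitz constant of $\delta$ on $\K$, and put $G=2|A|$.

\paragraph{Reduction to two tracks.}
Take $y_0\in\{\pm1\}$ and $ma_t=h_t-b(1-A)$, where $|h_t|\le G$. Expanding the squares gives
\begin{equation}\label{e.expand}
\begin{gathered}
J(y)=\text{const}+Q(y)+b\sum_{t=1}^T\psi(y_t)-b\,\delta(y_T),\\
Q(y)=\sum_{t=1}^T\Big(\frac m2y_t^2-h_ty_t+\frac12\big(y_t-\delta(y_{t-1})\big)^2\Big).
\end{gathered}
\end{equation}
Let $\bar y_t\in\{\pm1\}$ be nearest to $y_t$. With $C_0=m+G+(1+|A|)(1+L)$, expanding around $\bar y$ gives
\begin{equation}\label{e.round}
Q(y)\ge Q(\bar y)+\sum_t\Big(\frac m2|y_t-\bar y_t|^2-C_0|y_t-\bar y_t|\Big).
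\end{equation}
Fix $b>C_0/\min\{\eta,|A|\}$. Then $J(y)\ge J(\bar y)-b^2L^2/(2m)$. Rounding can be done online. So, up to an additive constant in the regret, we may assume that the learner plays in $\{\pm1\}$, and we may drop the term $b\,\delta(y_T)$.

On $\{\pm1\}^T$, the function $Q$ equals a constant minus $\sum_t(Ay_{t-1}y_t+h_ty_t)$. Call $s_t=\operatorname{sign}(A)^ty_t$ the \emph{track} at time $t$. Changing tracks costs $G$. By choosing $h_t$, the adversary can charge any amount up to $2G$ for being on a given track in round $t$.

\paragraph{The hard distribution.}
Let $\xi_0=s_0$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Phase $i$ has $2w+1$ rounds. Each of its first $2w$ rounds charges $G/(2w)$ for track $\xi_{i-1}$. Its last round charges $2G$ for track $-\xi_i$. Moving to track $\xi_i$ for that one round never increases the cost of a trajectory. We may therefore evaluate every trajectory as if it started phase $i$ on $\xi_{i-1}$ and ended it on $\xi_i$.

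The offline optimum pays $G$ per phase, by staying throughout or by changing at once. No trajectory pays less. Let $s$ be the learner's track in round $w$ of the phase. The last round is not yet visible then, so $s\ne\xi_i$ with probability $1/2$. In that case there are two possibilities.
\begin{itemize}
\item If $\xi_i=\xi_{i-1}$, the learner changes tracks at least twice and pays at least $2G$.
\item If $\xi_i\ne\xi_{i-1}$, it pays at least $G/2$ in the first $w$ rounds and at least $G$ afterwards.
\end{itemize}
The expected regret is thus at least $\frac G4\lfloor T/(2w+1)\rfloor-C$. All targets $a_t$ are bounded independently of $w$, so $\cost(\OPT)\le CT$. Taking $T$ large gives $\mathrm{CR}_w(\delta)\ge1+1/(Cw)$. \qed

\subsection{Proof of Theorem \ref{t.mpc}}

This $\delta$ satisfies \eqref{e.normal}, and we keep the choice of $b$ above. Let $t\le T-w+1$ and $y_{t-1}\in\{\pm1\}$. Apply \eqref{e.expand} to the planning problem of round $t$. Its last action $y$ enters only through $Q$, which is $C_0$-Lipschitz in that action, and through the term $b|A|y$. So the last action of the plan is $-1$. By \eqref{e.round}, its other actions lie in $\{\pm1\}$. In terms of tracks, the plan must end on $\xi_t:=(-1)^{t+w}$.

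Start on track $\xi_0$, and in round $t$ charge $G/(t+1)$ for track $-\xi_t$. Suppose $s_{t-1}=\xi_{t-1}=-\xi_t$. Compare any plan with the one that changes to $\xi_t$ at once and stays there. Each maximal run $[i,j]$ spent on $-\xi_t$ changes the charges by $G\sum_{u=i}^j(-1)^{u-t}/(u+1)$. If $i=t$, this amount is positive and the number of track changes is the same. If $i>t$, it exceeds $-G$ and the run adds two track changes. Hence MPC chooses $s_t=\xi_t$.

By induction, MPC changes tracks at least $T-w$ times. Staying on one track incurs charges of at most $G\log(T+1)$. Since $\cost(\OPT)\le CT$, the theorem follows as $T\to\infty$. \qed

\section{Connection to Online Control}\label{s.control}

The nonlinear reduction in \cite{pan2022} needs one input for each state coordinate. Our proofs use only splices and properties (P1) and (P2), so we can drop that restriction.

\subsection{Nonlinear Dynamics with Adversarial Disturbances}

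Let $y_t=(x_t,u_t)$ collect the state $x_t\in\R^{d_x}$ and the input $u_t$. Given $y_0$, consider
\begin{equation}\label{e.control}
\min\ \sum_{t=1}^Tf_t(x_t,u_t)\qquad\text{subject to}\qquad x_t=F_t(x_{t-1},u_{t-1}).
\end{equation}
The adversary chooses the maps $F_t$, which include the disturbances, and the controller sees $F_s$ and $f_s$ within its window. This is our model with $p=1$, where $c_t$ is $0$ if the constraint holds and $\infty$ otherwise. The residual is now $r_t=\|v_t^x-F_t(v_{t-1})\|^2$, where $v_t^x$ is the state part of $v_t$.

\begin{assumption}[Uniform controllability]\label{a.control}
Each $f_t$ is finite, satisfies Assumption~\ref{a.growth}, and has an $l$-Lipschitz gradient. Each $F_t$ is $L$-Lipschitz. There is an integer $\nu$ with the following property. Let $\Phi_t(x,\mathbf u)$ be the state reached from $x_t=x$ under the $\nu$ inputs $\mathbf u$. For all $t,x,x',\mathbf u$ there is $\mathbf u'$ with
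\[
\Phi_t(x,\mathbf u')=x',\qquad\|\mathbf u'-\mathbf u\|\le L\|\Phi_t(x,\mathbf u)-x'\| .
\]
\end{assumption}

For continuously differentiable dynamics, the last condition follows from the usual rank condition on the linearizations, namely that $\partial_{\mathbf u}\Phi_t$ everywhere has $d_x$ singular values of size at least $2/L$. To see this, minimize $\|\Phi_t(x,\mathbf u')-x'\|+\|\mathbf u'-\mathbf u\|/L$ over $\mathbf u'$. The first term vanishes at the minimizer, since otherwise its gradient would have norm greater than $1/L$. Comparison with $\mathbf u'=\mathbf u$ then gives the bound. For example, the Euler-discretized pendulum with a torque input satisfies the condition with $\nu=2$.

\subsection{Competitive Guarantees}

\begin{theorem}\label{t.control}
Consider \eqref{e.control} under Assumption~\ref{a.control}. There is a constant $w_0$ such that the following hold for $w\ge w_0$.
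\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} has competitive ratio at most $1+C/w$.
\item[(b)] Suppose also that the Jacobians of the $F_t$ are $L$-Lipschitz and that Assumption~\ref{a.noise} holds. Suppose that, for all noise values in the supports, Assumption~\ref{a.control} holds, $\|v_t-o_t\|\le R$ and $r_t\le R^2$. Then
\[
\E\cost(\MPC)\le(1+C\rho^w)\,\E\cost(\OPT).
\]
\end{enumerate}
The constants depend only on $m,l,L,\nu$, and in (b) also on $d,R,\pi,\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app.control}. The rate in (a) is optimal, because the unconstrained example of Theorem~\ref{t.lower} is the scalar system $x_{t+1}=\delta(x_t)+b+u_t$ with quadratic costs. Part (b) is a nonlinear counterpart of the $1+O(\rho^w)$ bound of \cite{lin2021}. The states are not assumed to stay bounded, and the disturbances need not be small.

\section{Concluding Remarks}

Under nonlinear dynamics, a window of $w$ predictions brings the competitive ratio to $1+\Theta(1/w)$ in the worst case. The hard instances keep two trajectories almost tied for a long time. Arbitrarily small noise breaks such ties, and MPC then approaches the offline optimum exponentially fast, as it does for linear systems.

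Three limitations remain. Our noise perturbs both the linear term and the curvature of the hitting cost, and we do not know whether noise in the targets alone, or in the disturbances alone, is enough. Our upper and lower bounds on the dependence of the rate on $\sigma$ are far apart (Remark~\ref{r.rate}). Finally, the guarantees concern information and not running time, since both algorithms solve nonconvex planning problems over at most $w$ rounds to global optimality.

\appendix

\section{Proof of Lemma \ref{l.local} and the Affine Case of Theorem \ref{t.lower}}\label{app.local}

\begin{proof}[Proof of Lemma~\ref{l.local}]
Put $\varepsilon_s=\|y_s-v_s\|^2$ and $r_s'=r_s$ for $s\in(a,b]$, and put $r_a'=\dev_a(y)$. Set all other $\varepsilon_s$ and $r_s'$ to zero. For $j\ge1$, define
\[
S_j=\sum_{t-jq<s\le t+jq}\varepsilon_s,\qquad P_j=\sum_{|s-t|\le jq}r_s' .
\]
Let $s_1=\max\{a,t-jq\}$ and $s_2=\min\{b,t+(j+1)q\}$, so that $s_2\ge s_1+q$. Compare $y$ on $(s_1,s_2]$ with a path from (P2). If $s_2<b$, let the path end in the state of $y$, so that the terms $H_{s_2}(y)$ cancel. If $s_2=b$, let it end in the state of $v$. Optimality and quadratic growth give
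\[
S_j\le C\Big(\dev_{s_1}(y)+\one_{\{s_2<b\}}\dev_{s_2}(y)+\sum_{s_1<s\le s_2}r_s\Big)\le C'(S_{j+1}-S_j+P_{j+1}).
\]
Thus $S_j\le\vartheta(S_{j+1}+P_{j+1})$ with $\vartheta=C'/(C'+1)<1$. The $S_j$ are bounded, so iteration gives
\[
S_1\le\sum_{j\ge1}\vartheta^jP_{j+1}\le C\sum_s\vartheta^{|s-t|/q}r_s' .
\]
Finally, $\dev_t(y)\le S_1+P_1$. Take $\lambda=\vartheta^{1/q}$.
\end{proof}

\begin{proof}[Proof of the affine case of Theorem~\ref{t.lower}]
Run MPC and call its trajectory $y$. We use the notation of Section~\ref{s.main} with $k=w$ and $\eta=0$. If the window reaches $T$, then $g_t=0$. Otherwise divide $[t+1,t+w-1]$ into slots $I_1,\dots,I_N$, and let $D_j=\|y'-y''\|_{I_j}^2$.

Splice in $I_j$. As in \eqref{e.oneround}, $J(y'\oplus y'')-J(y'')\le KD_j$. Since $\delta$ is affine, $J$ is $m$-strongly convex, so the left side is at least $\frac m2\sum_{i<j}D_i$. The partial sums of the $D_j$ therefore grow geometrically, and $g_t\le KD_1\le C\rho^wD_N$. Lemma~\ref{l.local}, applied to $y'$ and $y''$, gives
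\[
D_N\le C\dev_{t-1}(y)+C\sum_s\lambda^{|s-t-w|}r_s .
\]
Summing over $t$ and using (P1), we get $\cost(\MPC)-\cost(\OPT)\le C\rho^w(\cost(\MPC)+\cost(\OPT))$. For large $w$ this is the claim.
\end{proof}

\section{Proof of Theorem \ref{t.control}}\label{app.control}

Take $q=\nu+2$. The \emph{defect} of a sequence $y$ in round $i$ is $\|x_i-F_i(y_{i-1})\|$.

\begin{lemma}\label{l.repair}
If $t\ge s+\nu+1$, any sequence $y_s,\dots,y_t$ can be turned into one that satisfies the dynamics and has the same $y_s$ and $y_t$. The squared distance between the two is at most $C$ times the sum of the squared defects.
\end{lemma}

\begin{proof}
By cutting the interval into pieces, assume $t-s\le2\nu+1$. Run the system from $y_s$ with the given inputs. Since each $F_i$ is Lipschitz, the resulting states differ from the given ones by at most $C$ times the sum of the defects. By Assumption~\ref{a.control}, we can reach $x_t$ exactly by changing $u_{t-\nu},\dots,u_{t-1}$ by an amount of the same order. This changes the states in between by an amount of that order too.
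\end{proof}

\paragraph{Part (a).}
Along a feasible trajectory, $\sqrt{r_t}\le\|y_t-v_t\|+L\|y_{t-1}-v_{t-1}\|$, which gives (P1). For (P2), apply Lemma~\ref{l.repair} to $(y_s,v_{s+1},\dots,v_{t-1},y_t')$ and use $f_i(y)\le\frac l2\|y-v_i\|^2$. The proof in Section~\ref{s.upper} now applies for $w\ge6q$.

\paragraph{Splices.}
Let $y,y'$ be feasible, and suppose both stay within a constant distance $R'$ of $v$ on a slot $I=[s,t]$. We construct a splice whose constant depends on $R'$. Put $\Delta=y'-y$ and $D=\|\Delta\|_I^2$.

Apply Lemma~\ref{l.repair} to $(y_s,\dots,y_{t-1},y_t')$. This gives a feasible sequence $y+\zeta$ with $\zeta_s=0$, $\zeta_t=\Delta_t$ and $\|\zeta\|_I^2\le CD$. It will serve as $y\oplus y'$ on $I$.

The sequence $y'-\zeta$ starts at $y_s'$ and ends at $y_t$. Any map $\phi$ with a Lipschitz derivative satisfies
\[
\|\phi(y_i+\zeta_i)+\phi(y_i'-\zeta_i)-\phi(y_i)-\phi(y_i')\|\le C\|\zeta_i\|\,\|\Delta_i-\zeta_i\|\le CD .
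\]
Taking $\phi=F_{i+1}$ shows that the defects of $y'-\zeta$ are at most $CD$, because the other three sequences are feasible. By Lemma~\ref{l.repair}, there is a feasible sequence with the same endpoints within distance $CD$ of $y'-\zeta$. It will serve as $y'\oplus y$ on $I$.

Now take $\phi=f_i$, and use that $f_i$ is Lipschitz at bounded distance from $v_i$. The combined cost rises by at most $CD$. Since $D$ is bounded, both new sequences are within squared distance $CD$ of $y$ and $y'$, as required.

\paragraph{Part (b).}
By Lemma~\ref{l.local}, every optimal trajectory stays within a constant distance of $v_t$, and hence of $o_t$. The minimizers form a compact set by quadratic growth. So Lemma~\ref{l.bottleneck} applies.

Let $y$ be the trajectory of MPC. If the window in round $t$ reaches $T$, then $g_t=0$. Otherwise let $U=[t+\lceil w/2\rceil,t+w-1]$ and $\omega_t=\lambda^{w/2}\dev_{t-1}(y)$. By Lemma~\ref{l.local}, the plan $y'$ and the optimal continuation $y''$ both satisfy $\dev_s\le C(\omega_t+1)$ for $s\in U$. There are two cases.
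\begin{itemize}
\item If $\omega_t\le1$, then $y',y''$ and $z$ can be spliced in any slot of $U$ with a fixed constant $K$. So $y'$ and $y''$ are $0$-rivals on $U$, and $\max_jD_j\le C$. By \eqref{e.oneround}, $g_t\le C$ always, and $g_t\le C\rho^w$ on the event of Lemma~\ref{l.bottleneck}.
\item If $\omega_t>1$, use (P2) to join $y'$ to $y''$, and $y''$ to $y'$, over the same $q$ rounds of $U$. The argument for \eqref{e.oneround} gives $g_t\le C\omega_t$.
\end{itemize}
Since $\sum_t\dev_{t-1}(y)\le\frac2m\cost(\MPC)$, we obtain
\[
\E[\cost(\MPC)-\cost(\OPT)]\le C\rho^wT+C\lambda^{w/2}\,\E\cost(\MPC).
\]
These expectations are finite, because the same two cases bound $\cost(\MPC)$ by $CT$ in every realization once $w$ is large.

It remains to show that $\E\cost(\OPT)\ge T/C$. Condition on $\theta_1,\dots,\theta_{t-1}$, which fixes the point $x=F_t(v_{t-1})$. With probability $\pi$, we may regard $\theta_t$ as uniform on its cube. Fix $\alpha_t$. The equation $\nabla f_t(v_t)=0$ expresses $\beta_t$ as an $l$-Lipschitz function of $v_t$. The set of $v_t$ with $\|v_t-o_t\|\le R$ and $\|v_t^x-x\|\le s$ has volume at most $Cs^{d_x}$, so the same holds for the corresponding set of $\beta_t$. For a small constant $s$, this gives $\PP(r_t>s^2)\ge\pi/2$. By (P1), $\E\cost(\OPT)\ge T/C$, and part (b) follows for $w\ge w_0$. \qed

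\end{document}
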